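# When funnel control needs no clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output tracking for the class of unknown non-linear systems of order $r$ with $m$ inputs and outputs, BIBO stable internal dynamics and the high-gain property. Can one continuous, time-invariant and memoryless feedback of the error and its first $r-1$ derivatives enforce a shrinking funnel for the whole class, from almost every initial value inside the funnel? For every positive continuous funnel boundary that falls below its initial value, this is possible if and only if $(r-1)m\ge2$. For $r,m\ge 2$, we also give a closed formula that achieves exponential tracking from almost every initial value, with an error bound independent of system and disturbance. For shrinking funnels, the exceptional initial values always form a set of dimension at least $rm-1$. They contain an open set if the domain of the feedback is semi-algebraic. All results assume exact measurements.

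## 1. Introduction

*Funnel control* goes back to Ilchmann et al. (2002). It keeps the tracking error of an unknown system below a prescribed function of time by raising the gain when the error approaches that bound. The designs for higher order by Berger et al. (2018, 2021) and the recent barrier design by Lanza et al. (2026) all evaluate the funnel boundary at the current time. The same holds for *prescribed performance control*, see Bechlioulis and Rovithakis (2008). These controllers need a clock.

The constant-gain controller of Dennstädt (2025) is an exception. It confines one linear combination of the error and its derivatives to a fixed ball. It is time-invariant and memoryless, yet it enforces a shrinking funnel. In return, the initial values must lie in a thin set, and the controller cannot exploit a funnel that widens again. It is natural to ask whether these restrictions are the price of removing the clock.

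Time-invariant feedback with guaranteed transients is also known from higher-order sliding modes (Levant, 2005) and fixed-time stabilisation (Polyakov, 2012). Those designs use known bounds on the uncertainty. Without such bounds, a disturbance can cancel the feedback and move the error along any sufficiently regular path in the feedback's domain. The transient must then be enforced by the shape of the domain alone.

In this paper, we show that a domain of full measure can do this for any shrinking funnel precisely when $(r-1)m\ge2$. We also show that no semi-algebraic domain of full measure can. Thus, for $(r-1)m\ge 2$, an open set of initial values is lost because the domain is simple, and the missing clock alone costs only a null set. To our knowledge, the controller of Dennstädt (2025) is the only earlier clock-free design for shrinking funnels and this system class.

Several ingredients are borrowed. The linear error variables are those of Dennstädt (2025), and the probing surjection is from Berger et al. (2021). Feedback along the gradient of a Lyapunov or barrier function appears in Sontag (1989) and Lanza et al. (2026). Superlinear damping is standard in fixed-time control. Tubes around trajectories are used by Ancona and Bressan (1999), and replacing time by a function of the state is familiar from walking robots (Westervelt et al., 2003).

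**Nomenclature.** We set $n:=rm$ and write $z=(z_1,\dots,z_r)\in\mathbb R^n$ with $z_i\in\mathbb R^m$. The gradient with respect to $z_r$ is $\nabla_r$, and $L_FU:=\langle\nabla U,F\rangle$. For $\zeta\in\mathcal C^{r-1}(I,\mathbb R^m)$ on an interval $I$, we call $\chi(\zeta):=(\zeta,\dot\zeta,\dots,\zeta^{(r-1)})$ a *jet curve*. The *rest set* is $\mathcal R:=\{z\mid z_2=\dots=z_r=0\}$. Hausdorff measure is denoted by $\mathcal H^s$, and dimension means Hausdorff dimension.

## 2. Problem formulation

We consider systems

$$
y^{(r)}(t)=f\big(d(t),\mathbf T(\chi(y))(t),u(t)\big),\qquad y|_{[0,t_0]}=y^0\in\mathcal C^{r-1}([0,t_0],\mathbb R^m),\tag{1}
$$

with $u(t),y(t)\in\mathbb R^m$. If $t_0=0$, the initial datum is the vector $\chi(y)(0)$. The system class is that of Berger et al. (2021) and Dennstädt (2025).

**Definition 2.1.** System (1) belongs to $\mathcal N^{m,r}$ if $d\in L^\infty([t_0,\infty),\mathbb R^p)$ and the following hold.

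- The operator $\mathbf T:\mathcal C(\mathbb R_{\ge0},\mathbb R^n)\to L^\infty_{\rm loc}([t_0,\infty),\mathbb R^q)$ is causal and maps uniformly bounded sets to uniformly bounded sets (BIBO).
- For $t\ge t_0$ and $x\in\mathcal C([0,t],\mathbb R^n)$, there are $\Delta,\delta>0$ such that $\mathbf T$ is Lipschitz, in the $L^\infty$ norms on $[t,t+\Delta]$, on the continuous extensions of $x$ that stay within $\delta$ of $x(t)$ on that interval.
- The function $f$ is continuous and has the *high-gain property*: there is $\nu\in(0,1)$ such that, for all compact $K_p\subset\mathbb R^p$ and $K_q\subset\mathbb R^q$, the continuous function
$$
\mathfrak h(s):=\min\{\langle v,f(a,a',-sv)\rangle\mid a\in K_p,\ a'\in K_q,\ \nu\le\|v\|\le1\}
$$
is unbounded above on $\mathbb R$.

### 2.1 Control objective

Let $\psi:\mathbb R_{\ge0}\to(0,\infty)$ be any continuous function, and put

$$
\lambda:=\inf\psi\ge0,\qquad \mathcal M_\psi:=\{z\in\mathbb R^n\mid\|z_1\|<\psi(0)\}.
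$$

The funnel is *shrinking* if $\lambda<\psi(0)$. For a reference $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, the tracking error is $e:=y-y_{\rm ref}$.

A *clock-free controller* consists of an open *domain* $\Omega\subset\mathbb R^n$ and a feedback $u(t)=\kappa(\chi(e)(t))$ with $\kappa\in\mathcal C(\Omega,\mathbb R^m)$. Closed-loop solutions $y:[0,\omega)\to\mathbb R^m$ are understood in the sense of Carathéodory, with $\chi(e)(t)\in\Omega$ for $t\in[t_0,\omega)$.

**Definition 2.2.** The controller *serves* $z^0\in\Omega$ if the following holds for every system in $\mathcal N^{m,r}$, every reference and all initial data with $\chi(e)(t_0)=z^0$. The closed loop has a solution, and every maximal solution is global, has bounded input and satisfies

$$
\|e(t)\|<\psi(t-t_0)\qquad\text{for all }t\ge t_0 .
$$

The objective is to serve almost every point of $\mathcal M_\psi$ with a single clock-free controller. No bound is imposed on the initial derivatives of the error.

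## 3. Controller design

The domain is responsible for the transient behaviour. The feedback only has to keep $\chi(e)$ in the domain, for which we use the following notion.

**Definition 3.1.** A pair $U\in\mathcal C^1(\Omega,[1,\infty))$, $W\in\mathcal C(\Omega,(0,\infty))$ is a *barrier* on $\Omega$ if there is $g\in\mathcal C(\Omega,\mathbb R^m)$ such that, with $F(z):=(z_2,\dots,z_r,g(z))$:

- **(B1)** $L_FU\le-W$ wherever $U\ge2$.
- **(B2)** Along every jet curve $z:[t_0,\omega)\to\Omega$, both $z$ and $g(z)$ are bounded.
- **(B3)** If, in addition, $\omega<\infty$ and $U(z)$ is bounded, then $z$ stays in a compact subset of $\Omega$.

Given a barrier and a continuous surjection $N:\mathbb R_{\ge0}\to\mathbb R$, for instance $N(s)=s\sin s$, we use

$$
\boxed{\ u=N(U)\,\frac{U\,\nabla_rU}{\sqrt{W^2+U^2\|\nabla_rU\|^2}}\ }\tag{2}
$$

with $U$, $\nabla_rU$ and $W$ evaluated at $\chi(e)(t)$.

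For $r,m\ge2$, there is an explicit choice. Fix $k>0$, and let $e_1:=e$ and $e_{i+1}:=\dot e_i+ke_i$. The variables $e_1,\dots,e_r$ are linear functions of $\chi(e)$. With $\hat v:=v/\|v\|$, define

$$
\boxed{
\begin{aligned}
&v_1=e_r+ke_{r-1},\qquad v_2=e_r,\qquad \sigma_i=\frac{4\sqrt m\;\hat v_i}{\|\hat v_1-\hat v_2\|},\qquad W=2k\|v_1\|^2,\\
&U=\|v_1\|^2+\frac{\|v_1\|^2}{\|v_2\|}+\frac{\|v_2\|}{\|v_1\|^2}+\sum_{i=1}^2\sum_{l=1}^m\frac1{\sin^2(\pi\sigma_{i,l})}.
\end{aligned}}\tag{3}
$$

Here $\sigma_{i,l}$ is the $l$-th entry of $\sigma_i$, and $\Omega$ is the open set on which no denominator vanishes.

**Remark 3.1.** The poles of the last sum cut the space into cells. Within one cell, a fixed hyperplane separates $v_1$ from $v_2$. We will see that this forces exponential decay, whatever the highest derivative of the error does.

## 4. Clock-free funnel control – main results

**Theorem 4.1.** *Let $\psi$ be positive and continuous with $\lambda<\psi(0)$. A clock-free controller serving almost every point of $\mathcal M_\psi$ exists if and only if $(r-1)m\ge2$. More precisely:*

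*(i) If $(r-1)m\ge2$, there is a controller (2), with $U$ smooth and $W$ constant, that serves every point of its domain $\Omega\subset\mathcal M_\psi$, and $\dim(\mathcal M_\psi\setminus\Omega)\le n-1$. If $\lambda>0$, then moreover $0\in\Omega$, and along each closed-loop solution $\chi(e)$ stays in a compact subset of $\Omega$.*

*(ii) If $r=1$, no clock-free controller serves a point with $\|z\|>\lambda$. If $r=2$ and $m=1$, none serves a point with $|z_1|>\lambda$ and $z_1z_2\ge0$.*

In (i), the funnel may shrink to zero at any speed. The barrier in its proof is not given in closed form. The explicit choice (3) yields an exponential bound that scales with the initial value.

**Theorem 4.2.** *Let $r,m\ge2$ and $k>0$. The domain $\Omega$ of (3) has full measure in $\mathbb R^n$. For every system in $\mathcal N^{m,r}$, every reference and all initial data with $\chi(e)(t_0)\in\Omega$, the closed loop (1)–(3) has a solution. Every maximal solution is global, has bounded input and satisfies, for $\tau\ge0$,*

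$$
\|e(t_0+\tau)\|\le \mathrm e^{-k\tau}\left(\sum_{i=1}^{r-2}\frac{\tau^{i-1}}{(i-1)!}\|e_i(t_0)\|+\frac{3\,\tau^{r-2}}{k\,(r-2)!}\big(\|v_1(t_0)\|+\|v_2(t_0)\|\big)\right).\tag{4}
$$

The last result shows that complicated domains are unavoidable. We call a set *tame* if it is definable in an o-minimal expansion of the real field (van den Dries, 1998). Semi-algebraic sets are tame. So are all sets described by finitely many inequalities built from arithmetic operations, roots, $\exp$ and $\log$ (Wilkie, 1996).

**Theorem 4.3.** *Let $\psi$ be as in Theorem 4.1. Let $\mathcal S$ be the set served by any clock-free controller with domain $\Omega$. Let $O\subset\mathcal M_\psi$ be an open ball centred at a point $(\bar e,0,\dots,0)$ with $\|\bar e\|>\lambda$. Then:*

*(i) $\mathcal H^{n-1}(O\setminus\mathcal S)>0$. Hence the dimension bound in Theorem 4.1 is sharp.*

*(ii) If $\Omega$ is tame, then $O\setminus\mathcal S$ has non-empty interior.*

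*In the other direction:*

*(iii) If $(r-1)m\ge2$ and $\lambda>0$, every compact subset of the domain constructed for Theorem 4.1(i) is served by a controller (2) with a semi-algebraic domain, constant $W$, and $U=1+1/P$ for a polynomial $P$.*

**Remark 4.1.** The controller of Theorem 4.1(i) restarts itself. If the reference jumps and the new value of $\chi(e)$ lies in $\Omega$, the theorem applies with the jump time as $t_0$. The jump need not be detected.

**Remark 4.2.** The inability to exploit a widening funnel, noted by Dennstädt (2025) for his design, persists. Suppose that $\psi\le\psi(0)$ and that $\mathcal S$ is dense in $\mathcal M_\psi$. Lemma 5.3 below, applied on the intervals $[t-s,t]$, shows that every solution starting in $\mathcal S$ obeys $\|e(t)\|\le\min_{0\le s\le t-t_0}\psi(s)$.

## 5. Proof of the main results

We use the standard existence result of funnel control, a variant of Ilchmann and Ryan (2009, Thm. B.1), as applied in Berger et al. (2021) and Dennstädt (2025). If $\chi(e)(t_0)\in\Omega$, the closed loop has a solution, and every solution extends to a maximal one. If a maximal solution has $\omega<\infty$, then $\chi(e)([t_0,\omega))$ lies in no compact subset of $\Omega$.

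We begin with three lemmas.

**Lemma 5.1.** *Let $(U,W)$ be a barrier on $\Omega$. Apply (2) to a system in $\mathcal N^{m,r}$ with $\chi(e)(t_0)\in\Omega$. Then every maximal solution is global, and $U(\chi(e))$ and $u$ are bounded.*

*Proof.* Put $z:=\chi(e)$ and $b:=\nabla_rU(z)$. By (B2), $\chi(y)$ is bounded, and $\|y_{\rm ref}^{(r)}+g(z)\|\le M$ almost everywhere for some $M\geq 0$. By causality and the BIBO property, $(d,\mathbf T(\chi(y)))$ takes values in a compact set $K_p\times K_q$ almost everywhere. These bounds do not depend on a bound for $U$.

Choose $s$ with $\mathfrak h(s)>M$. Let $M'$ be the maximum of $\|f\|$ on $K_p\times K_q\times\{\|u\|\le|s|+1\}$, and let $\nu':=\nu/\sqrt{1-\nu^2}$. A continuous surjection $\mathbb R_{\ge0}\to\mathbb R$ takes every value on every half-line. Hence there is

$$
c>\max\{2,\ U(z(t_0)),\ \nu'(M+M')\}\quad\text{with}\quad N(c)=s .
$$

Choose $\delta>0$ such that $\mathfrak h\circ N\ge M$ and $|N|\le|s|+1$ on $[c,c+\delta]$. At almost every time with $U\in[c,c+\delta]$, (B1) gives

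$$
\tfrac{d}{dt}U\le-W+M\|b\|+\langle b,f\rangle .
$$

Write $u=-N(U)v$ with $v:=-Ub/\sqrt{W^2+U^2\|b\|^2}$, so that $\|v\|<1$.

- If $\|v\|\ge\nu$, then $\langle b,f\rangle=-\frac{\|b\|}{\|v\|}\langle v,f\rangle\le-M\|b\|$.
- If $\|v\|<\nu$, then $\|b\|\le\nu'W/c$, and so $M\|b\|+\langle b,f\rangle\le(M+M')\nu'W/c\le W$.

In both cases $\frac d{dt}U\le0$. Therefore $U$ never exceeds $c$, and $\|u\|\le\max_{[1,c]}|N|$. Finally, (B3) and the existence result give $\omega=\infty$. ∎

The next lemma replaces the clock. Away from the rest set, a jet curve that follows the path of another one must also follow its timing.

**Lemma 5.2.** *Let $r\ge2$, let $\gamma:[0,T]\to\mathbb R^n\setminus\mathcal R$ be a jet curve, and let $\varepsilon>0$. There is $\delta>0$ with the following property. If $z$ is a jet curve on $[t',t'']$ and $\theta:[t',t'']\to[0,T]$ is continuous with $\|z-\gamma\circ\theta\|\le\delta$ throughout, then*

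$$
|\theta(t'')-\theta(t')-(t''-t')|\le\varepsilon .
$$

*Proof.* Write $z^-:=(z_1,\dots,z_{r-1})$ and $z^+:=(z_2,\dots,z_r)$, so that $\dot z^-=z^+$ along jet curves. Put $\mu:=\min\|\gamma^+\|>0$ and $\alpha:=\min\{\frac18,\frac{\varepsilon}{7(T+1)}\}$. Choose $\tau\in(0,1]$ such that $\|\gamma^+(s)-\gamma^+(s')\|\le\alpha\mu$ for $|s-s'|\le\tau$. Set $\delta:=\alpha\mu\tau$.

Consider a subinterval of length $\Delta t$ on which $\theta$ stays within $\tau$ of its initial value $\theta_0$. Let $\Delta$ denote increments over this subinterval, and put $a:=\gamma^+(\theta_0)$. Then

$$
\|\Delta z^--a\,\Delta t\|\le2\alpha\mu\Delta t,\qquad \|\Delta(\gamma^-\circ\theta)-a\,\Delta\theta\|\le\alpha\mu\tau,\qquad\|\Delta z^--\Delta(\gamma^-\circ\theta)\|\le2\alpha\mu\tau .
$$

Since $\|a\|\ge\mu$, we obtain $|\Delta t-\Delta\theta|\le2\alpha\Delta t+3\alpha\tau$. With $|\Delta\theta|\le\tau$ and $\alpha\le\frac18$, this gives $\Delta t\le2\tau$, and then

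$$
|\Delta t-\Delta\theta|\le7\alpha\tau<\tau .
$$

In particular, $\Delta\theta\neq-\tau$.

Now cut $[t',t'']$ whenever $\theta$ has first moved by $\tau$ since the previous cut. On every completed piece, $\theta$ increases by $\tau$. There are thus at most $T/\tau+1$ pieces, and the total discrepancy is at most $7\alpha(T+\tau)\le\varepsilon$. ∎

**Lemma 5.3.** *Let a clock-free controller with domain $\Omega$ serve the set $\mathcal S$. Let $\zeta\in W^{r,\infty}([0,T],\mathbb R^m)$ satisfy $\chi(\zeta)([0,T])\subset\Omega$ and $\chi(\zeta)(0)\in\overline{\mathcal S}$. Then $\|\zeta(T)\|\le\psi(T)$.*

*Proof.* As $\Omega$ is open, we can add an arbitrarily small polynomial to $\zeta$ so that its jet curve starts in $\mathcal S$ and remains in $\Omega$. It therefore suffices to treat $\chi(\zeta)(0)\in\mathcal S$. Let $d:=\zeta^{(r)}-\kappa(\chi(\zeta))$ on $[0,T]$ and $d:=0$ afterwards. Then $d$ is essentially bounded, so $y^{(r)}=d+u$ belongs to $\mathcal N^{m,r}$. For $t_0=0$ and $y_{\rm ref}=0$, the function $\zeta$ solves the closed loop. It extends to a maximal solution, which respects the funnel. ∎

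### Proof of Theorem 4.1

Steps 1–5 prove (i), so there $(r-1)m\ge2$ and in particular $r\ge2$.

*Step 1: We construct a model flow that returns from infinity in bounded time.* We work with an auxiliary signal $w\in\mathbb R^m$, to be related to $e$ in Step 4. With all operations taken entrywise, set $\eta_1:=w$ and

$$
\eta_2:=\begin{cases}\dot w+w+w^3,&\lambda>0,\\ \dot w/w+3+w^2,&\lambda=0,\end{cases}\qquad \eta_{i+1}:=\dot\eta_i+\eta_i+\eta_i^3\quad(2\le i\le r).
$$

Let $X:=\mathbb R^n$ if $\lambda>0$. If $\lambda=0$, let $X$ consist of those $z$ for which no entry of $z_1$ vanishes. The map $\chi(w)\mapsto(\eta_1,\dots,\eta_r)$ is a triangular diffeomorphism of $X$ with polynomial inverse. The equation $\eta_{r+1}=0$ has the form $w^{(r)}=g_0(\chi(w))$, where $g_0$ is a polynomial in $\eta_1,\dots,\eta_r$.

On $X$, define $F_0(z):=(z_2,\dots,z_r,g_0(z))$ and $V:=\sum_{i=1}^r\|\eta_i\|^2$. In both cases, Young's inequality gives $2\eta_i\dot\eta_i\le\eta_{i+1}^2-\eta_i^2-\eta_i^4$ entrywise. Summing and using the Cauchy–Schwarz inequality yields

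$$
L_{F_0}V\le-V^2/n .\tag{5}
$$

We also have the following property.

**(C)** A jet curve in $X$ on a bounded interval, along which $V$ is bounded, stays in a compact subset of $X$.

For $\lambda>0$ this is clear. For $\lambda=0$ it holds because $\dot w/w$ is bounded.

By (5) and (C), every orbit of $F_0$ in $\{V>0\}$ crosses every positive level of $V$ exactly once, and does so transversally. Let $\Sigma:=\{V=1\}$, and let $\Pi:\{V>0\}\to\Sigma$ be the projection along orbits. Then $(V,\Pi)$ is a diffeomorphism from $\{V>0\}$ onto $(0,\infty)\times\Sigma$.

*Step 2: We define the domain.* The set $B:=\Pi(\mathcal R\cap\{V>0\})$ is a smooth image of an open subset of $\mathbb R^m$. Hence

$$
\dim B\le m\le n-2 .
$$

This is where $(r-1)m\ge2$ is needed.

Fix $j\in\mathbb N$ and put $\varepsilon_j:=\frac1{2(j+1)(j+2)}$. We claim that each $x\in\Sigma\setminus B$ has a neighbourhood $Q\subset\Sigma$ such that every jet curve $z:[t',t'']\to\{j\le V\le j+2,\ \Pi\in Q\}$ satisfies

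$$
\frac1{V(z(t''))}\ge\frac1{V(z(t'))}+\frac{t''-t'}n-\varepsilon_j .\tag{6}
$$

Let $\gamma$ be the part of the orbit through $x$ that runs from level $j+2$ to level $j$. It is a jet curve that misses $\mathcal R$. By (5), the derivative of $1/V(\gamma)$ lies in $[1/n,C]$ for some $C$. Take $\delta$ from Lemma 5.2 for $\varepsilon:=\varepsilon_j/(1+C)$, and define $\theta$ by $V(\gamma(\theta(t)))=V(z(t))$. If $Q$ is small enough, continuity of $(V,\Pi)^{-1}$ gives $\|z-\gamma\circ\theta\|\le\delta$. Hence $\Delta\theta\ge t''-t'-\varepsilon\ge-\varepsilon$. The increment of $1/V(z)$ is therefore at least $\Delta\theta/n-C\varepsilon$, which proves (6).

We take these neighbourhoods to be relatively compact coordinate balls and select countably many, $Q_1,Q_2,\dots$, that cover $\Sigma\setminus B$. The sets $Q_i':=Q_i\setminus\bigcup_{l<i}\overline{Q_l}$ are open and disjoint. The closed set $Z_j:=\Sigma\setminus\bigcup_iQ_i'$ is contained in $B\cup\bigcup_i\partial Q_i$. Having done this for every $j$, define

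$$
\Omega_0:=X\setminus\bigcup_{j\ge1}\{V\ge j,\ \Pi\in Z_j\}.
$$

The removed sets are closed in $X$ and form a locally finite family, so $\Omega_0$ is open. They are covered by countably many smooth images of manifolds of dimension at most $n-1$. Thus $\dim(X\setminus\Omega_0)\le n-1$.

Along a jet curve in $\Omega_0\cap\{j\le V\le j+2\}$, the projection $\Pi$ avoids $Z_j$. By connectedness it stays in one set $Q_i'$. Hence every such curve satisfies (6).

*Step 3: We show that all jet curves in $\Omega_0$ obey a common bound.* Let $z=\chi(w):[0,\omega)\to\Omega_0$, and suppose $V(z(t'))\le j+1$ for some $j\geq 1$.

First, $V(z)<j+2$ at all later times. Otherwise, on some subinterval $V(z)$ would pass from $j+1$ to $j+2$ while staying between these values. Then (6) would give $\varepsilon_j\ge\frac1{j+1}-\frac1{j+2}=2\varepsilon_j$. In particular, $V(z)$ is bounded.

Second, if $V(z)>j$ on $[t',t'']$, then (6) gives

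$$
t''-t'<2n\Big(\frac1j-\frac1{j+1}\Big).
$$

Summing over the levels, the curve enters $\{V\le j\}$ by time $2n/j$, unless it ends earlier. For $j\ge2$, the first observation then gives $V(z(t))<j+1$ for all $t\ge2n/j$. Consequently,

$$
V(z(t))<3+2n/t\quad(t>0),\qquad V(z(t))<3\quad(t\ge n).
$$

If $\lambda=0$, every entry of $\dot w/w=\eta_2-3-w^2$ is therefore less than $-1$ for $t\ge n$. We conclude that, for $t\in(0,\omega)$,

$$
\|w(t)\|\le\rho(t):=\begin{cases}\sqrt{3+2n/t},&\lambda>0,\\ \sqrt{3+2n/t}\;\mathrm e^{\,n-t},&\lambda=0.\end{cases}\tag{7}
$$

*Step 4: We fit this bound into the funnel.* For $s>0$, let $\beta(s):=\inf\{\psi(t)\mid t>0,\ \rho(t)\ge s\}$. This function is non-decreasing and tends to $\psi(0)$. Moreover $\beta>\lambda/2$. For $\lambda=0$, this holds because the infimum is over a bounded set of times.

Let $J\in\mathcal C^\infty(\mathbb R)$ be a probability density that is positive exactly on $(0,\infty)$. For $s\ge0$, define

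$$
h(s):=\frac\lambda2\tanh s+\int_0^sJ(s-s')\Big(\beta(s')-\frac\lambda2\Big)\,ds' .
$$

The integral is the convolution of $J$ with a non-decreasing function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. It is therefore smooth, flat at $0$, and has positive derivative for $s>0$. Also $h<\beta$ on $(0,\infty)$, and $h(s)\to\psi(0)$ as $s\to\infty$.

It follows that $H(w):=h(\|w\|)\,w/\|w\|$, with $H(0):=0$, is smooth on $\mathbb R^m$. If $\lambda>0$, it is a diffeomorphism onto the open ball of radius $\psi(0)$. If $\lambda=0$, the same holds after removing the origin on both sides.

Define the smooth map $\Psi:\mathbb R^n\to\mathbb R^n$ by $\Psi(\chi(w))=\chi(H\circ w)$. It restricts to a diffeomorphism $X\to X\cap\mathcal M_\psi$ that preserves jet curves in both directions. Set $\Omega:=\Psi(\Omega_0)$. Then $\dim(\mathcal M_\psi\setminus\Omega)\le n-1$. By (7), every jet curve $\chi(e):[0,\omega)\to\Omega$ satisfies $\|e(0)\|<\psi(0)$ and

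$$
\|e(t)\|\le h(\rho(t))<\beta(\rho(t))\le\psi(t)\qquad(0<t<\omega).\tag{8}
$$

*Step 5: We construct a barrier.* Choose smooth functions $\phi_j:\Sigma\to\mathbb R_{\ge0}$ that vanish exactly on the closed sets $Z_j$. Let $\vartheta(s):=\mathrm e^{-1/s}$ for $s>0$ and $\vartheta(s):=0$ otherwise. On $\Omega_0$, define

$$
U_0:=1+V+\sum_{j\ge1}\frac{\vartheta(V-j+\frac12)}{\phi_j\circ\Pi+\vartheta(j-V)},
$$

where the $j$-th term is read as zero if $V\le j-\frac12$. The sum is locally finite and smooth. It tends to infinity at every point of $X\setminus\Omega_0$, so the sublevel sets of $U_0$ are closed in $X$.

Along $F_0$, the projection $\Pi$ is constant and $V$ decreases. Hence every term of the sum is non-increasing. Since $U_0\ge2$ implies $V>\frac12$, inequality (5) gives $L_{F_0}U_0\le-\frac1{4n}$ there.

Set $U:=U_0\circ\Psi^{-1}$ and $W:=\frac1{4n}$. The map $\Psi$ carries $F_0$ to a field $F(z)=(z_2,\dots,z_r,g(z))$, for which (B1) holds. As $H$ is smooth on all of $\mathbb R^m$, both $\Psi$ and $g\circ\Psi$ are bounded on sublevel sets of $V$. Thus Step 3 gives (B2). Property (C) and the closedness of the sublevel sets of $U_0$ give (B3).

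By Lemma 5.1 and (8), the controller (2) serves all of $\Omega$. If $\lambda>0$, then $0\in\Omega$ and the sublevel sets of $U$ are compact. This proves (i).

*Step 6: We prove (ii).* Suppose that a point $z$ as in (ii) is served, and choose $T>0$ with $\psi(T)<\|z_1\|$. If $r=1$, the constant function $\zeta\equiv z$ contradicts Lemma 5.3.

Let $r=2$ and $m=1$. By symmetry, assume $z_1>\lambda$ and $z_2\ge0$. Take a global closed-loop solution $e$ starting at $z$ for the system $\ddot y=u$, with $t_0=0$ and $y_{\rm ref}=0$. Since $e(T)<e(0)$ and $\dot e(0)\ge0$, the maximum of $e$ on $[0,T]$ is attained at some $t_1<T$ with $\dot e(t_1)=0$. The function $\zeta(t):=e(\min\{t,t_1\})$ belongs to $W^{2,\infty}$, and its jet curve lies in $\Omega$. But $\zeta(T)\ge z_1>\psi(T)$, contrary to Lemma 5.3.

As $\lambda<\psi(0)$, the excluded points include a non-empty open subset of $\mathcal M_\psi$ in both cases. These are all cases with $(r-1)m\le1$. ∎

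### Proof of Theorem 4.2

*Step 1: The domain has full measure.* The vectors $e_1,\dots,e_{r-2},v_1,v_2$ are linear coordinates on $\mathbb R^n$. Fix $v_1$ without zero entries, and let $v_2\ne0$. If $\sigma_1$ is undefined or has an integer entry, then $\|\hat v_1-\hat v_2\|$ lies in a countable set. As $m\ge2$, this confines $v_2$ to a null set. The same argument applies to $\sigma_2$, and Fubini's theorem gives the claim.

*Step 2: Jet curves in $\Omega$ decay.* Along a jet curve $[t_0,\omega)\to\Omega$, every entry of $\sigma_i$ stays between two consecutive integers. Hence $\|\sigma_i(t)-\sigma_i(t_0)\|\le\sqrt m$. Put $R:=\|\sigma_1\|=\|\sigma_2\|$. Since $R\ge2\sqrt m$,

$$
\tfrac12R(t_0)\le R(t)\le\tfrac32R(t_0).
$$

Let $\ell:=(\sigma_1(t_0)-\sigma_2(t_0))/(4m)$. From $\|\sigma_1-\sigma_2\|=4\sqrt m$, we get $\|\ell\|=1/\sqrt m$ and $\langle\ell,\sigma_1(t_0)\rangle=-\langle\ell,\sigma_2(t_0)\rangle=2$. Therefore $a_1:=\langle\ell,v_1\rangle$ and $a_2:=-\langle\ell,v_2\rangle$ satisfy

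$$
\|v_i\|\le Ra_i\le3\|v_i\|,\qquad\text{with } Ra_i=2\|v_i\|\text{ at }t_0 .
$$

The function $v_1-v_2=ke_{r-1}$ is continuously differentiable, with derivative $k(2v_2-v_1)$. Thus $A:=a_1+a_2$ satisfies $\dot A=-k(a_1+2a_2)\in[-2kA,-kA]$. For $\Lambda:=\|v_1\|+\|v_2\|$, these estimates combine to

$$
\tfrac13\mathrm e^{-2k\tau}\Lambda(t_0)\le\Lambda(t_0+\tau)\le3\mathrm e^{-k\tau}\Lambda(t_0).\tag{9}
$$

The $(i-1)$-th derivative of $\tau\mapsto\mathrm e^{k\tau}e(t_0+\tau)$ is $\mathrm e^{k\tau}e_i(t_0+\tau)$, and $\|e_{r-1}\|\le\Lambda/k$. Taylor's formula now gives (4). In the same way, all $e_i$ are bounded.

*Step 3: The pair (3) is a barrier.* Let $g$ be the linear map corresponding to $\dot e_r=-2ke_r$. Along $F$, we have $\dot v_1=-kv_1$ and $\dot v_2=-2kv_2$. Hence $\sigma_1$, $\sigma_2$ and $\|v_2\|/\|v_1\|^2$ are constant, and $L_FU=-W$. This is (B1), and Step 2 gives (B2).

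If $\omega<\infty$, then $\Lambda$ is bounded away from zero by (9). If $U$ is bounded as well, then $\|v_1\|$, $\|v_2\|$ and all the sines are bounded away from zero. So is $\|\hat v_1-\hat v_2\|=4\sqrt m/R$. This gives (B3), and Lemma 5.1 completes the proof. ∎

### Proof of Theorem 4.3

*Step 1: Converging curves must leave the domain again and again.* For (i) and (ii), we may assume that $\mathcal S$ is dense in $O$, since otherwise both hold. Put $Z:=O\setminus\Omega\subset O\setminus\mathcal S$. For $a\in\mathbb R^n$ and $t>0$, let

$$
\zeta_a(t):=\bar e+\sum_{i=1}^ra_it^{-i},\qquad I_a:=\{t>0\mid\chi(\zeta_a)(t)\in Z\}.
$$

The function $t^r(\zeta_a(t)-\bar e)$ is a polynomial of degree less than $r$, so it has no zero of order $r$ unless $a=0$. Hence $\Theta(t,a):=(t,\chi(\zeta_a)(t))$ is a diffeomorphism of $(0,\infty)\times\mathbb R^n$.

Every set $I_a$ is unbounded. Otherwise $\chi(\zeta_a)$, which converges to the centre of $O$, would eventually stay in $O\cap\Omega$. Lemma 5.3 would then give $\|\zeta_a(s+T)\|\le\psi(T)$ for all large $s$ and all $T>0$. Letting $s\to\infty$ yields $\|\bar e\|\le\lambda$, a contradiction.

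*Step 2: We prove (i) and (ii).* By Step 1, the projection of $\Theta^{-1}((0,\infty)\times Z)$ onto the second factor is all of $\mathbb R^n$. If $\mathcal H^{n-1}(Z)=0$, then $\mathcal H^n((0,\infty)\times Z)=0$, and this projection would be a null set. This proves (i).

If $\Omega$ is tame, then so are $Z$ and all $I_a$, because $O$ and $\zeta_a$ are semi-algebraic. We use two facts from van den Dries (1998). A tame subset of $\mathbb R$ is a finite union of points and intervals. By cell decomposition, a tame set with empty interior is a null set. As $\mathcal S$ is dense in $O$, the set $Z$ is null. By Fubini's theorem, some $I_a$ is null and hence finite. This contradicts Step 1 and proves (ii).

*Step 3: We prove (iii).* Take $\Omega,U,W,F$ from the proof of Theorem 4.1, and let $K\subset\Omega$ be compact. Choose $c\ge4$ with $U\le c-1$ on $K$. The sublevel sets of $U$ are compact. Smooth truncation therefore gives $\tilde U\in\mathcal C^\infty(\mathbb R^n)$ with $\tilde U=U$ on $K':=\{U\le c+1\}$ and $\tilde U\ge c+1$ elsewhere.

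Let $D\supset K'$ be an open ball. Approximate $c-\tilde U$ in $\mathcal C^1(\overline D)$ by a polynomial $P$, with error less than $1$. Then $\Omega':=\{z\in D\mid P(z)>0\}$ satisfies $K\subset\Omega'\subset\{U<c+1\}$. At points of $\Omega'$ with $P\le1$, we have $U>c-2\ge2$. Since $F$ is bounded on $K'$, a sufficiently close approximation gives $L_FP\ge W/2$ at these points.

Thus $(1+1/P,\,W/2)$ satisfies (B1) on $\Omega'$. It inherits (B2), and (B3) holds because the sublevel sets of $1+1/P$ in $\Omega'$ are compact. Lemma 5.1 and (8) show that the resulting controller serves $\Omega'$. ∎

## 6. Example

Dennstädt (2025) considers a mass-on-car system with $m=1$ and $\psi(t)=3\mathrm e^{-t}+0.1$. We compare the guarantees analytically.

For a horizontal ramp, the order is $r=3$. With $k=3$, his theorem covers the initial values

$$
|e|<3.1,\qquad|\dot e+3e|<0.1,\qquad|\ddot e+6\dot e+9e|<0.1,
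$$

a set of volume $0.248$. Theorem 4.1 provides one clock-free controller for almost all of $(-3.1,3.1)\times\mathbb R^2$.

For an inclined ramp, the order is $r=2$. No clock-free controller for the class $\mathcal N^{1,2}$ serves even the point $(e,\dot e)=(0.2,0)$. In this problem, the higher order is an advantage.

## 7. Conclusion

For the class $\mathcal N^{m,r}$, a shrinking funnel can be enforced without a clock from almost every initial value exactly when $(r-1)m\ge2$. A set of codimension one is always lost, and a tame domain loses an open set.

These results concern what is achievable with exact measurements. The input bound depends on the system, the reference and the initial data, and the domains contain arbitrarily narrow cells. We make no claim about robustness to measurement noise or sampling. Two questions remain open: a closed formula like (3) for $m=1$ and $r\ge3$, and the degree of $P$ needed in Theorem 4.3(iii) to serve a given fraction of a bounded set of initial values.
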